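# MARKOV EQUILIBRIA IN CONSTRAINED STOCHASTIC DYNAMIC POTENTIAL GAMES: SYMMETRY IS NECESSARY FOR SHARING A BATTERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the simplest constrained stochastic dynamic potential game with a shared state: two users with concave utilities draw energy from one battery that recharges at random. This is the classical game of resource extraction. We prove that a stationary Markov Nash equilibrium (MNE) exists for every smooth monotone recharge law if and only if the users have identical preferences. For any other pair of smooth utilities and any discount factor, we construct a law under which there is no MNE, even in stochastic policies. In the resulting game, no deterministic policy is close to equilibrium, and the values of increasingly accurate approximate equilibria cannot converge. As an application, any difference between two users' channel gains is enough to lose the guarantee of equilibrium.

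***Index Terms—*** Game theory, Markov equilibrium, potential games, reinforcement learning, resource extraction

## 1. INTRODUCTION

When several users draw on a common stock, each user's consumption changes what the others can do later. Valcarcel Macua, Zazo and Zazo [1] proposed a way around this coupling for *stochastic dynamic potential games* (SDPG). Their Theorem 1 states that, under symmetry conditions on the derivatives of the rewards, the solution of one control problem is a Markov Nash equilibrium (MNE). Their motivating example is a set of users who share relay batteries. The argument was later recognized to be an open-loop one [2], and a potential for the rewards need not give a potential for feedback policies [3, 4]. A more basic question remains: does a game with a shared battery have an MNE to be found at all?

With one battery, this is the resource extraction game of Levhari and Mirman [5]. For users with *identical* preferences, existence was proved by Sundaram [6] and extended in [7, 8], without concavity of the transitions. For *different* preferences, existence is known under strong restrictions on the transitions, such as Amir's assumption that the distribution function of the next state is convex in the residual stock [9] (see also [10] and the survey [11]). General existence theorems need public randomization [14] or special structure in the noise [15, 16]. Levy [12] and Levy and McLennan [13] showed that general stochastic games may have no stationary equilibrium. Their examples use specially built payoff tables, and say nothing about concave extraction games. We know of no result that decides whether symmetry can be dropped from the extraction game.

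Our first contribution is to decide this, for users whose consumption is capped as in [9]. Symmetry cannot be weakened at all. For *every* pair of smooth concave utilities that represent different preferences, and every discount factor, there is a smooth monotone recharge law with no MNE, deterministic or stochastic. Identical preferences are therefore necessary and sufficient for existence under all such laws.

Our second contribution concerns learning. In the games that we construct, every deterministic policy can be exploited by a fixed amount. Hence no choice of reward makes the greedy solution of a control problem an accurate equilibrium. Stochastic policies can approach equilibrium only if their values oscillate more and more.

The proof borrows two ideas. As in [12, 13], we force the continuation values to average to a point that equilibrium play cannot sustain. As in complexity reductions [17], we fix one player's mixing probabilities through the other's indifference. The main work is to obtain these effects when the utilities are given and the users interact only through their total consumption.

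## 2. PROBLEM FORMULATION

Let $x_t\in[0,1]$ be the battery level at time $t$. Fix a discount factor $0<\beta<1$ and a rate limit $0<\sigma<1/2$. User $i\in\{1,2\}$ draws $u_{i,t}\in[0,\sigma x_t]$ and receives $\Gamma_i(u_{i,t})$. We call $\sigma x_t$ the *cap*, and write $j$ for the other user. The residual charge is $y_t\triangleq x_t-u_{1,t}-u_{2,t}$. With $\{\theta_t\}$ i.i.d. and uniform on $[0,1]$, the game is

$$
\begin{aligned}
\mathcal G:\ \text{each user } i \text{ maximizes}\quad &\mathbb E\Big[\sum_{t\ge0}\beta^t\,\Gamma_i(u_{i,t})\Big]\\
\text{s.t.}\quad &x_{t+1}=f(y_t,\theta_t),\qquad 0\le u_{i,t}\le\sigma x_t .
\end{aligned}\tag{1}
$$

A stationary policy $\pi_i$ is a Borel map from states to distributions over feasible actions. The users randomize independently. We write $v_i(x,\pi)$ for the value of user $i$ from state $x$.

**Definition 1.** *A pair $\pi$ of stationary policies is an MNE if $v_i(x,\pi)\ge v_i(x,\pi_i',\pi_j)$ for both users, all states $x$ and all stationary $\pi_i'$.*

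**Assumption 1.** *Each $\Gamma_i$ is continuous on $[0,\sigma]$ and $C^\infty$ on $(0,\sigma)$, with $\Gamma_i'>0$ and $\Gamma_i''<0$.*

**Assumption 2.** *The recharge law $f:[0,1]^2\to[0,1]$ is $C^\infty$, with $\partial_yf\ge0$ and $\partial_\theta f>0$.*

Under Assumption 2 the next state has a density $p(\cdot|y)$. By Scheffé's lemma, this density is continuous in $y$ in the $L^1$ norm.

A *value pair* is a measurable function $v=(v_1,v_2)$ on $[0,1]$ with $|v_i|\le\|\Gamma_i\|_\infty/(1-\beta)$. It defines the continuations

$$
W_i(y)\triangleq\beta\int_0^1v_i(s)\,p(s|y)\,ds,\tag{2}
$$

and, at each state $x$, a *stage game* with actions in $[0,\sigma x]$ and payoffs

$$
\Gamma_i(u_i)+W_i(x-u_1-u_2).\tag{3}
$$

We call $v$ *consistent* if, for almost every $x$, the vector $v(x)$ is the payoff of a mixed Nash equilibrium of (3).

A policy pair is an MNE exactly when, at every state, it plays an equilibrium of the stage game defined by its own values. Sufficiency is the usual verification argument of dynamic programming. For necessity, change the policy at one state, which is almost surely never revisited. In particular, the values of an MNE are consistent.

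## 3. STOCHASTIC DYNAMIC POTENTIAL GAMES

Each reward in (1) equals $J\triangleq\Gamma_1(u_1)+\Gamma_2(u_2)$ minus a term that depends only on the other user's action. Thus (1) is an SDPG in the sense of [1, Cor. 1], for all utilities and all recharge laws.

**Theorem 1.** *Fix $\beta$, $\sigma$ and utilities that satisfy Assumption 1. The following are equivalent.*

*(a) $\Gamma_2$ is a positive multiple of $\Gamma_1$ plus a constant.*

*(b) For every law that satisfies Assumption 2, game (1) has a deterministic MNE.*

*(c) For every law that satisfies Assumption 2, game (1) has an MNE.*

*If (a) fails, there is such a law with no consistent value pair, and its density $p$ can be taken uniformly as close to $1$ as desired.*

*Proof.* Clearly (b) implies (c). That (a) implies (b) is known in substance [6, 7, 8]; we include a short proof for our constraints. The new implication is from (c) to (a).

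**Proof that (a) implies (b).** Positive affine changes of the utilities do not affect equilibria, so let $\Gamma_1=\Gamma_2=\Gamma$. For continuous $W$, consider

$$
\max_{(1-2\sigma)x\le y\le x}\ 2\Gamma\big(\tfrac{x-y}{2}\big)+W(y).\tag{4}
$$

If $y$ is a maximizer, then by concavity $u_1=u_2=(x-y)/2$ maximizes $J+W(x-u_1-u_2)$. This function is a potential [18] of the stage game with $W_1=W_2=W$, so these actions form an equilibrium.

Let $y,y'$ be maximizers at $x<x'$. If $y>y'$, each is feasible at the other state, and exchanging them strictly raises the sum of the two objectives. Hence $y\le y'$, and the maximizer is unique outside a countable set of states. Let $y_W(x)$ be the largest maximizer, and put

$$
v_W(x)=\Gamma\big(\tfrac{x-y_W(x)}2\big)+W(y_W(x)),\qquad (TW)(y)=\beta\int v_W(s)\,p(s|y)\,ds .
$$

The map $T$ sends the ball of radius $\beta\|\Gamma\|_\infty/(1-\beta)$ in $C[0,1]$ into an equicontinuous subset of that ball. If $W^n\to W$ uniformly, then $v_{W^n}\to v_W$ wherever the maximizer is unique. Dominated convergence and equicontinuity then show that $T$ is continuous. Schauder's theorem gives a fixed point $W$. The corresponding policy pair has values $v_W$ and is an MNE.

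**Proof that (c) implies (a).** Assume that (a) fails. We perturb the uniform density using three groups of states.

- At *calibration* states the values are known. Moving probability among them lets us prescribe $W_1$ and $W_2$ separately.
- At *active* states, play depends on the sign of an analytic transform of user 1's values.
- At *alarm* states, user 2 reacts to its own average value over the active states. This reaction feeds back into the transform.

***Step 0: scaling.*** The ratio $\Gamma_1'/\Gamma_2'$ is not constant, so its derivative is nonzero at some $u^*\in(0,\sigma)$. Rescale the utilities so that $\Gamma_i'(u^*)=1$. Put $k_i=-\Gamma_i''(u^*)$, $x^*=u^*/\sigma$ and $y^*=(1-2\sigma)x^*$.

Take an interval around $x^*$ on which $(\Gamma_1'/\Gamma_2')(\sigma s)$ is strictly monotone. In it, choose smooth probability densities $\rho_1,\dots,\rho_4$ with disjoint compact supports in increasing order. The first two lie strictly below $x^*$ and the last two strictly above. Their supports are the *calibration states*. Write $\langle\rho,v\rangle=\int\rho v$, and define $D^\pm\in\mathbb R^2$ by

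$$
D_i^-=\beta\langle\rho_2-\rho_1,\Gamma_i(\sigma\,\cdot)\rangle,\qquad
D_i^+=\beta\langle\rho_4-\rho_3,\Gamma_i(\sigma\,\cdot)\rangle .
$$

Integration by parts shows that the entries are positive. It also shows that $D_1^-/D_2^-$ and $D_1^+/D_2^+$ are weighted averages of $\Gamma_1'/\Gamma_2'$ on opposite sides of $u^*$. Therefore $(1,1)$ is interior to the cone $\mathcal C$ spanned by $D^-$ and $D^+$. This is the only use of asymmetry.

Let $\varepsilon>0$ be sufficiently small. All constants below, including those in $O(\cdot)$, are independent of $\varepsilon$ and of the value pair. Use the coordinates

$$
x=x^*+\varepsilon\xi,\qquad u_i=u^*-\varepsilon z_i,\qquad y=y^*+\varepsilon\eta .
$$

Then $\eta=\xi+z_1+z_2$, and feasible actions satisfy $z_i\ge-\sigma\xi$, with equality at the cap. Define $\phi_i$ by

$$
\Gamma_i(u^*-\varepsilon z)=\Gamma_i(u^*)-\varepsilon z-k_i\varepsilon^2\phi_i(z).
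$$

The function $\phi_i$ is strictly convex, with $\phi_i(0)=\phi_i'(0)=0$. As $\varepsilon\to0$, it tends to $z^2/2$ in $C^2$ on compact sets.

***Step 1: target continuations.*** Let $N=100$ and $\delta=10^{-3}$. The indices $a,b\in\{0,1,2\}$ will label actions of users 1 and 2. Put

$$
\lambda_0=\mu_0=-1,\qquad \lambda_a=\phi_1'(aN),\quad \mu_b=\phi_2'(b)\quad(a,b\ge1),
$$

and $t_0=-\sigma\xi$, $t_1=1$, $t_2=2$. Fix two smooth functions on $\mathbb R$:

- $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$;
- $d$ satisfies $|d|\le\delta$ and $|d'|\le1/100$, and equals $0,\delta,-\delta$ within distance $1/5$ of $0,1,2$, respectively.

For $a=1,2$, let

$$
L_a(\eta)=\phi_1(aN)+\lambda_a\big(\eta-aN-\tfrac12\big)+d(\eta-aN).
$$

Let $L_0$ be smooth, with $-2/(1-2\sigma)\le L_0'\le-1/2$, and such that for all $\xi\in[-\varepsilon,0]$ and all $b$,

$$
L_0\big((1-\sigma)\xi+t_b\big)=\phi_1(-\sigma\xi)+\lambda_0\big(\xi+t_b-\tfrac12\big)+d(b).\tag{5}
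$$

Such a function exists. Equation (5) prescribes it on three intervals of length at most $\varepsilon$, located at $0,1,2$. The prescribed slopes are $-(1-\sigma)/(1-2\sigma)+O(\varepsilon)$ on the first interval and $-1/(1-\sigma)+O(\varepsilon)$ on the others. The secant slopes between the intervals are within $1/100$ of $-1$. All these slopes lie strictly inside the permitted range.

Choose a constant $M$ with $|L_a(\eta)|\le M-1$ whenever $|\eta-aN|\le60$. Define

$$
\begin{aligned}
B_{ab}&=\mathbf 1\{b=a+1\}-\tfrac13\mathbf 1\{b\ne0\},\\
L_{ab}(\eta)&=B_{ab}+\phi_2(b)+\mu_b(\eta-aN-b),\\
w_1(\eta)&=-M+\sum_a\chi\big(\tfrac{\eta-aN}5\big)\,\big(L_a(\eta)+M\big),\\
\tilde w_2(\eta)&=-3+\sum_{a,b}\chi\big(5(\eta-aN-b)\big)\,\big(L_{ab}(\eta)+3\big).
\end{aligned}
$$

The derivatives of $w_1$ and $\tilde w_2$ are bounded uniformly in $\varepsilon$. Fix $K$ so large that

$$
\sigma K\ge3+\|w_1'\|_\infty+\|\tilde w_2'\|_\infty,\qquad \eta_0\triangleq-(1-2\sigma)K\le-20,\tag{6}
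$$

and put

$$
w_2(\eta)=\tilde w_2(\eta)-\int_\eta^\infty\chi(s-\eta_0)\,\phi_2'(s-\eta_0+\sigma K)\,ds .
$$

On $[-1,\infty)$ we have $w_2=\tilde w_2$ and $-3\le w_2\le4$. Moreover,

$$
\begin{aligned}
w_1&\le L_a&&\text{if }|\eta-aN|\le60,&&\text{with equality if }|\eta-aN|\le5,\\
w_2&\le L_{ab}&&\text{if }|\eta-aN-b|\le\tfrac35,&&\text{with equality if }|\eta-aN-b|\le\tfrac15 .
\end{aligned}\tag{7}
$$

Let $\kappa:\mathbb R\to[0,1]$ be smooth, compactly supported and equal to $1$ on $[\eta_0-2,3N]$. The target continuation $W_i^0$ is given by

$$
W_i^0(0)=0,\qquad \frac{dW_i^0}{dy}=\kappa(\eta)+\varepsilon k_iw_i'(\eta).
$$

For $\eta\ge\eta_0-2$, it follows that

$$
\Gamma_i(u_i)+W_i^0(y)=c_i+\varepsilon(\xi+z_j)+k_i\varepsilon^2\big[w_i(\eta)-\Lambda_i(\eta)-\phi_i(z_i)\big].\tag{8}
$$

Here $c_i=O(1)$ does not depend on the state or the actions. The function $\Lambda_i(\eta)=(k_i\varepsilon)^{-1}\int_0^\eta(1-\kappa)$ is nondecreasing and vanishes on $[\eta_0-2,3N]$.

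***Step 2: the recharge law.*** For $\zeta\in[0,1]$, define the *active states* and the *alarm states* by

$$
x_\zeta=x^*-\varepsilon^2\zeta,\qquad x_\zeta'=x^*-\varepsilon(K+\zeta).
$$

Fix three smooth functions on $\mathbb R$:

- a probability density $\omega$, supported on $[0,1]$ and positive on $(0,1)$;
- a nondecreasing $\psi$, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$;
- a bounded nondecreasing $h$, equal to the identity on $[0,1]$ and constant on $[2,\infty)$.

Put $r=-\eta/((1-2\sigma)\varepsilon)$ and $H(r,\zeta)=\psi(r)e^{h(r)\zeta}$. When both users play the cap at $x_\zeta$, we have $r=\zeta$. For a bounded measurable function $F$, define

$$
\begin{aligned}
P_yF={}&\int\omega(\zeta)\,\big[H(2,\zeta)-H(r,\zeta)\big]\,\big[F(x_\zeta)-\langle\rho_1,F\rangle\big]\,d\zeta\\
&+\big(1-\psi(r)\big)\int\omega(\zeta)\,\big[F(x_\zeta')-\langle\rho_1,F\rangle\big]\,d\zeta\\
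&+\psi(\eta-\eta_0-1)\int\omega(\zeta)\,\big[\langle\rho_4,F\rangle-F(x_\zeta)\big]\,d\zeta .
\end{aligned}\tag{9}
$$

Then $P_yF=\int F(s)\,n(s|y)\,ds$, where $n$ is smooth, is $O(\varepsilon^{-2})$ and has total mass zero. Each line of (9) moves mass from lower to higher states, in an amount that is nondecreasing in $y$. Also, $P_y=0$ for $\eta\le\eta_0$, and $P_y$ does not depend on $y$ for $\eta\ge\varepsilon$.

Define reference values on the three groups of states:

$$
\begin{aligned}
&R_i(x)=\Gamma_i(\sigma x)+W_i^0((1-2\sigma)x)\quad\text{at calibration and alarm states},\\
&R_1(x_\zeta)=c_1+\tfrac12\varepsilon,\qquad R_2(x_\zeta)=c_2+\tfrac76N\varepsilon .
\end{aligned}
$$

Let the scalars $m_\pm(y)$ solve

$$
m_-(y)D_i^-+m_+(y)D_i^+=W_i^0(y)-\beta\varepsilon^5P_yR_i,\qquad i=1,2.\tag{10}
$$

For $\eta\in[\eta_0-2,3N]$, the $y$-derivative of the right side is $(1,1)+O(\varepsilon)$. Elsewhere it is $\kappa(\eta)(1,1)$. In both cases it lies in $\mathcal C$. Hence $m_\pm$ are smooth and nondecreasing. They vanish at $y=0$ and are $O(\varepsilon)$. Set

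$$
p(s|y)=1+m_-(y)(\rho_2-\rho_1)(s)+m_+(y)(\rho_4-\rho_3)(s)+\varepsilon^5n(s|y).\tag{11}
$$

This is a smooth probability density on $[0,1]$, equal to $1+O(\varepsilon)$. Its distribution function is nonincreasing in $y$. Its quantile function $f(y,\cdot)$ therefore satisfies Assumption 2. Note that $p$ varies with $y$ only in a window of width $O(\varepsilon)$ around $y^*$.

***Step 3: calibration states.*** Let $v$ be any value pair. By (11), $W_i$ has oscillation $O(\varepsilon)$ and is constant on each side of the window.

At a calibration state above $x^*$, every feasible $y$ lies above the window, so the cap is strictly dominant. At one below $x^*$, marginal utility is at least $1$. An action more than a constant times $\varepsilon$ below the cap is therefore strictly dominated. The remaining actions keep $y$ below the window, where $W_i$ is constant. Hence, at every calibration state, the only equilibrium of (3) is for both users to play the cap.

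Call $v$ *calibrated* if it equals the resulting payoff at almost every calibration state. Every consistent pair is calibrated. From now on let $v$ be calibrated, and put

$$
\Delta_i=v_i-W_i(0)-R_i .
$$

Calibration gives $\beta\langle\rho_2-\rho_1,v_i\rangle=D_i^-$ and $\beta\langle\rho_4-\rho_3,v_i\rangle=D_i^+$. Since $P_y$ annihilates constants, (2), (10) and (11) yield the exact identity

$$
W_i(y)=W_i(0)+W_i^0(y)+\beta\varepsilon^5P_y\Delta_i .\tag{12}
$$

In particular,

$$
\langle\rho_1,\Delta_i\rangle=0,\qquad\langle\rho_4,\Delta_i\rangle=O(\varepsilon^5).\tag{13}
$$

Let $S_i(\eta)=\beta\varepsilon^3P_y\Delta_i/k_i$. Since $\Delta_i=O(1)$, we have $S_i=O(\varepsilon^3)$ and $S_i'=O(\varepsilon^2)$. Also, $S_i$ is constant on $[\varepsilon,\infty)$. By (8) and (12), the stage payoff at active and alarm states is

$$
W_i(0)+c_i+\varepsilon(\xi+z_j)+k_i\varepsilon^2U_i,\qquad U_i\triangleq(w_i+S_i-\Lambda_i)(\eta)-\phi_i(z_i).\tag{14}
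$$

User $i$ therefore maximizes the expectation of $U_i$. Define

$$
\begin{aligned}
\tau&=\int\omega(\zeta)\,\Delta_1(x'_\zeta)\,d\zeta,\\
Z&=\langle\rho_4,\Delta_2\rangle-\int\omega(\zeta)\,\Delta_2(x_\zeta)\,d\zeta,\\
g(\zeta)&=\tau+\int\omega(\zeta')\,e^{\zeta\zeta'}\Delta_1(x_{\zeta'})\,d\zeta' .
\end{aligned}\tag{15}
$$

***Step 4: active states.*** Fix $x_\zeta$, so that $\xi=-\varepsilon\zeta$ and the cap is $z_i=\sigma\varepsilon\zeta$. Consider any mixed equilibrium of the stage game. We first show that each user mixes over at most three actions.

*(i)* We have $-3\le w_2\le4$ on the feasible range, $\phi_2(4)\to8$, and $\Lambda_2$ is nondecreasing. So the cap strictly dominates every $z_2\ge4$.

*(ii)* Any $z_1>250$ gives $w_1=-M$ and is worse than the cap. Otherwise $|z_1-aN|\le50$ for some $a$. By (7) and (i),

$$
\mathbb E\,U_1\le F_a(z_1)\triangleq\mathbb E\big[(L_a+S_1)(\xi+z_1+z_2)\big]-\phi_1(z_1),
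$$

with equality if $|z_1-aN|\le1$. The function $F_0$ is strictly decreasing. For $a\ge1$ we have $|F_a'-(\lambda_a-\phi_1')|\le1/100$, so the maximizers of $F_a$ on this interval lie within $1/50$ of $aN$. Thus every best response of user 1 is the cap, or lies within $1/50$ of $N$ or $2N$. Let $a$ be its label.

*(iii)* Any $z_2\in(5/2,4)$ now gives $w_2=-3$ and is worse than the cap. Otherwise $|z_2-b|\le1/2$ for some $b$. By (7),

$$
\mathbb E\,U_2\le\mathbb E\big[(L_{ab}+S_2)(\eta)\big]-\phi_2(z_2),
$$

with equality at $z_2=t_b$. For $b=0$ the right side is strictly decreasing. For $b\ge1$ its derivative is $\phi_2'(b)-\phi_2'(z_2)$. Hence user 2 plays only $t_0,t_1,t_2$.

*(iv)* Given (iii), the term $d$ in $F_a$ is constant for $|z_1-aN|\le1/50$. Hence user 1 plays only the cap, $N$ and $2N$.

Let $\alpha_a$ and $\gamma_b$ be the probabilities of the labels, and put

$$
\ell=\xi+\mathbb E\,z_2-\tfrac12=\gamma_1+2\gamma_2-\tfrac12+O(\varepsilon).
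$$

The function $S_1$ equals $S_1(1)$ at all pairs of labels except $(0,0)$. By (9) and (13), its value there is $S_1(1)+G$, where

$$
G=-\beta\varepsilon^3g(\zeta)/k_1=O(\varepsilon^3).
$$

By (5) and the definition of $L_a$, the expectation of $U_1$ under label $a$ is *exactly*

$$
\lambda_a\ell+\mathbf 1\{a=0\}\,\gamma_0G+\delta(\gamma_1-\gamma_2)+S_1(1).\tag{16}
$$

Here $\lambda_0<0<\lambda_1<\lambda_2$. Up to $O(\varepsilon)$, the expectations of $U_2$ under labels $0,1,2$ are

$$
0,\qquad\alpha_0-\tfrac13,\qquad\alpha_1-\tfrac13 .\tag{17}
$$

If $\alpha_2=0$, then (17) gives $\gamma_0=0$. So $\ell>0$, and label 2 is user 1's only best response, a contradiction. If $\alpha_2=1$, then $\gamma_0=1$. So $\ell<0$, and label 1 beats label 2, again a contradiction. Therefore

$$
0<\alpha_2<1.\tag{18}
$$

Since label 2 is optimal for user 1, we have $\ell\ge0$. Since it ties with another label, (16) gives $\ell=O(\varepsilon^3)$. Hence $\gamma_1+2\gamma_2=1/2+O(\varepsilon)$, and so $0<\gamma_0<1$. By (17), $\max(\alpha_0,\alpha_1)=1/3+O(\varepsilon)$.

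Suppose now that $v(x_\zeta)$ is the payoff of this equilibrium. Evaluate (14), using label 2 for user 1, and using $\mathbb E\,z_1=N(2-2\alpha_0-\alpha_1)+O(\varepsilon)$ for user 2. This gives

$$
\begin{aligned}
\Delta_1(x_\zeta)&=k_1\delta\,\varepsilon^2(\gamma_1-\gamma_2)+O(\varepsilon^4),\\
\Delta_2(x_\zeta)&=N\varepsilon\big(\tfrac56-2\alpha_0-\alpha_1\big)+O(\varepsilon^2).
\end{aligned}\tag{19}
$$

Three cases matter.

- If $G>0$, optimality of label 2 in (16) forces $\ell>0$, so $\alpha_1=0$. Then $\alpha_0=1/3+O(\varepsilon)$, $\gamma_2=0$ and $\gamma_1=1/2+O(\varepsilon)$.
- If $G<0$, label 0 is strictly worse than label 2, so $\alpha_0=0$. Then $\alpha_1=1/3+O(\varepsilon)$, $\gamma_1=0$ and $\gamma_2=1/4+O(\varepsilon)$.
- If $\Delta_1(x_\zeta)=0$, both $\gamma_1$ and $\gamma_2$ equal $1/6+O(\varepsilon)$. All three labels of user 2 are then optimal, so both $\alpha_0$ and $\alpha_1$ equal $1/3+O(\varepsilon)$.

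Substituting in (19), we obtain

$$
g(\zeta)\ne0\ \Longrightarrow\ g(\zeta)\,\Delta_1(x_\zeta)<0\ \text{ and }\ \Delta_2(x_\zeta)\ge\varepsilon,\tag{20}
$$

$$
\Delta_1(x_\zeta)=0\ \Longrightarrow\ \Delta_2(x_\zeta)\le-\varepsilon.\tag{21}
$$

***Step 5: alarm states.*** We show that a consistent pair satisfies

$$
Z\le0\ \Longrightarrow\ \tau=0,\qquad Z>0\ \Longrightarrow\ \tau>0.\tag{22}
$$

At $x'_\zeta$, all feasible actions satisfy $z_i\ge\sigma K$. By (6), $U_1$ is strictly decreasing in $z_1$, so user 1 plays the cap. Then

$$
z_2=(\eta-\eta_0+\sigma K)+(1-\sigma)\zeta .
$$

Where $|\eta-\eta_0|>2$, (6) also makes $U_2$ strictly decreasing in $z_2$. Where $|\eta-\eta_0|\le2$,

$$
\frac{\partial U_2}{\partial z_2}=\chi(\eta-\eta_0)\,\phi_2'(\eta-\eta_0+\sigma K)-\phi_2'(z_2)+\frac{\beta\varepsilon^3}{k_2}\,\psi'(\eta-\eta_0-1)\,Z .\tag{23}
$$

If $Z\le0$ and $\zeta>0$, this derivative is negative, so user 2 also plays the cap. Then $\eta<\eta_0$ and $P_y=0$. By (12), $\Delta_1(x'_\zeta)=0$ for almost every $\zeta$, so $\tau=0$.

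If $Z>0$, first take $\zeta=0$. The cap gives $\eta=\eta_0$. By (23), moving to $\eta_0+1$ raises $U_2$ by $\beta\varepsilon^3Z/k_2>0$. By continuity, the cap is not a best response of user 2 for any sufficiently small $\zeta>0$. By (12), $W_1$ is nondecreasing, and it is strictly increasing for $\eta\in[\eta_0-2,3N]$. Hence $\Delta_1(x'_\zeta)\ge0$ almost everywhere, with strict inequality on a set of positive measure. Thus $\tau>0$.

***Step 6: no pair is consistent.*** Suppose that $v$ is consistent, so that (20) and (21) hold for almost every $\zeta$. The function $g$ in (15) is entire.

Suppose first that $g$ is not identically zero. It then has finitely many zeros in $[0,1]$. By (20) and (13) we have $Z<0$, so $\tau=0$ by (22). Using (20) again and expanding the exponential,

$$
0>\int\omega(\zeta)\,g(\zeta)\,\Delta_1(x_\zeta)\,d\zeta=\sum_{m\ge0}\frac1{m!}\Big(\int\omega(\zeta)\,\zeta^m\Delta_1(x_\zeta)\,d\zeta\Big)^2\ge0,
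$$

which is impossible.

Suppose instead that $g\equiv0$. Differentiating at $0$ gives $\int\zeta^m\omega(\zeta)\Delta_1(x_\zeta)\,d\zeta=0$ for all $m\ge1$. Since polynomials are dense in $C[0,1]$, it follows that $\Delta_1(x_\zeta)=0$ almost everywhere. Hence $\tau=g(0)=0$. But (21) and (13) give $Z>0$, so $\tau>0$ by (22). This is again impossible.

Law (11) therefore has no consistent value pair, and hence no MNE. □

The proof does not use $p(\cdot|y)$ for $y$ below $(1-2\sigma)\min\operatorname{supp}\rho_1$. Non-existence therefore persists if $f$ is multiplied there by a smooth nondecreasing cutoff that vanishes only at $y=0$. This makes the empty state absorbing, as is customary in resource extraction.

## 4. REINFORCEMENT LEARNING FOR SDPG

A learning algorithm is only expected to return an approximate equilibrium. We measure its error by

$$
\operatorname{gap}(\pi)\triangleq\sup_{i,\,x,\,\pi_i'}\big[v_i(x,\pi_i',\pi_j)-v_i(x,\pi)\big].
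$$

Changing the policy at one state shows that $\pi(x)$ is a $\operatorname{gap}(\pi)$-equilibrium of the stage game defined by the values of $\pi$. In this section the users have different preferences, and $p$ is the law (11) for one fixed small $\varepsilon$.

Methods that act greedily on the learned values of a control problem return deterministic policies. The next result applies to all of them, whatever reward they optimize.

**Corollary 1.** *There is $\delta_0>0$ such that every deterministic stationary policy pair has gap at least $\delta_0$. The same holds for every law $\tilde p$ that satisfies Assumption 2 and $\sup_y\|\tilde p(\cdot|y)-p(\cdot|y)\|_1\le\delta_0$.*

*Proof.* Otherwise there are laws $p^n\to p$ in this distance and deterministic pairs $\pi^n$ whose gaps tend to zero. Along a subsequence, their values $v^n$ converge weak-$*$ in $L^\infty$ to a value pair $v$. By the $L^1$-continuity of $p$, their continuations converge uniformly to those of $v$.

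At each state $x$, every limit point of $\pi^n(x)$ is then a pure equilibrium of the stage game of $v$. At calibration states the equilibrium is unique, by Step 3. So $v^n(x)$ converges to its payoff there, and $v$ is calibrated. But then (18) excludes pure equilibria at active states. □

Stochastic policies with arbitrarily small gap do exist [19]. However, a sequence of them can never settle.

**Corollary 2.** *If $\operatorname{gap}(\pi^n)\to0$, no subsequence of the value pairs $v^n$ of $\pi^n$ converges almost everywhere. In particular, the sum of the total variations of $v_1^n$ and $v_2^n$ tends to infinity.*

*Proof.* Suppose that $v^n\to v$ almost everywhere along a subsequence. The continuations then converge uniformly. At almost every $x$, any weak limit point of $\pi^n(x)$ is a mixed equilibrium of the limiting stage game, with payoff $v(x)$. So $v$ is consistent, contradicting Theorem 1. The last assertion follows from Helly's selection theorem. □

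For identical users, (4) shows what remains of the reduction to one decision maker. Let $V=v_1+v_2$ be the value of $J$ under the equilibrium policy. The joint action maximizes $J+\frac\beta2\,\mathbb E\,V(x_{t+1})$, whereas the Bellman equation for $J$ has the factor $\beta$.

## 5. APPLICATION EXAMPLE: NETWORK FLOW

Two users send data through one energy-harvesting relay. In each slot, the relay spends at most a fraction $\sigma$ of its charge on each user. Spending energy $u$ on user $i$, whose channel gain is $\nu_i>0$, gives the rate

$$
\Gamma_i(u)=\log(1+\nu_iu).
$$

The ratio of the marginal utilities is

$$
\frac{\Gamma_1'(u)}{\Gamma_2'(u)}=\frac{\nu_1(1+\nu_2u)}{\nu_2(1+\nu_1u)},
$$

which is constant only when $\nu_1=\nu_2$. By Theorem 1, *an MNE exists for every recharge law if and only if the two channel gains are equal.* Likewise, if user 1 has the square-root utility of [1] and user 2 has utility $u^q$ with $0<q<1$, existence is guaranteed exactly when $q=1/2$.

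With unequal gains and law (11), this game meets the hypotheses of [1, Th. 1]:

- The rewards and dynamics extend smoothly to an open set, and the constraints are linear.
- Conditions (5)–(7) of [1] hold, because all cross derivatives of the rewards vanish.
- The control problem for $J$ has a solution, because its data are continuous and its action sets are compact.

Yet the game has no MNE. The closed-loop conclusion of that theorem therefore cannot be restored by choosing another control objective.

## 6. CONCLUSIONS

We have characterized when two users of a capped common resource are guaranteed a stationary equilibrium: their preferences must coincide. Concave utilities, a separable potential, a scalar state, smooth monotone dynamics and strong discounting do not make up for any asymmetry. The failure also affects approximate equilibria, and so limits what learning can achieve.

Our construction uses a nonconcave recharge law and the strict inequality $\sigma<1/2$. It does not decide existence for concave recharge laws, for $\sigma=1/2$, or for the random-depletion model simulated in [1]. Nor do we claim that non-existence of stochastic equilibria survives perturbation of the law; Corollary 1 shows this for deterministic ones.
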